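\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry,times}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\PNS}{\mathrm{PNS}}
\newcommand{\ATE}{\mathrm{ATE}}

\begin{document}
\title{Minimax sample size for probabilities of causation with many observational studies: Hadamard's bound gives the exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharp bounds on probabilities of causation are often minima or maxima of affine functions of experimental and observational probabilities. The delta method then gives a sample size of order $\epsilon^{-2}$ for a margin of error $\epsilon$. We determine how large the constant must be when an experiment with a binary treatment and a binary outcome is combined with $s$ observational studies of the same population, and an $\ell$-valued secondary outcome is also recorded. The data are described by $d\approx4\ell s$ probabilities. When $\log\ell\ll s\ll\ell$, the best worst-case sample size for either bound on the probability of necessity and sufficiency is
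\[
s^{(1+o(1))d}\,\epsilon^{-2}\log(1/\alpha),
\]
for margins $\epsilon\le\epsilon_0<1/4$ and confidence $1-\alpha\ge3/4$. The lower bound holds for every estimator and every adaptive allocation of samples. The same formula holds for instrumental variable bounds on the average treatment effect when $\epsilon_0<1/6$. The exponent is of smaller order if $s\gg\ell$ or $2^s\ll\ell$.
\end{abstract}

\section{Introduction}

Probabilities of causation (PoCs) describe whether a treatment changes the outcome of an individual. Pearl (1999) defined the probability of necessity and sufficiency (PNS), and Tian and Pearl (2000) bounded it sharply from one experiment and one observational study. Their method was the linear program that Balke and Pearl (1997) had used for the average treatment effect (ATE) with an instrument. Further studies and further outcomes add constraints to this program, so they can only narrow the bounds.

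The bounds have to be estimated. For a margin of $0.05$ at $95\%$ confidence, Li et al.\ (2022) recommended $6147$ experimental and $6147$ observational samples for the Tian--Pearl bounds. Cheng et al.\ (2026) lowered both numbers to $1921$ by the delta method. Their asymptotic theory covers every bound that is a finite minimum or maximum of affine functions, and they propose it for multi-level variables and other causal quantities. They evaluate the sample size only in the binary case. This leaves open how large it becomes elsewhere in their class, and whether another estimator could do much better.

Earlier work on larger programs has mostly studied their form. Song et al.\ (2024) described the categorical instrumental variable model by linear inequalities and gave conservative confidence intervals. Boushehrian et al.\ (2026) showed that its sharp analytical descriptions need exponentially many terms. The number of terms does not determine the sample size, which depends on their coefficients. Schulman and Srivastava (2016) found large causal graphs in which an identified effect is very badly conditioned. We know of no published matching bounds on the sample size for the programs studied here.

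In this paper, we keep the treatment and outcome binary, and allow $s$ observational studies and a secondary outcome with $\ell$ values. Hadamard's determinant inequality gives a sufficient sample size of about $s^d/\epsilon^2$, where $d\approx4\ell s$ is the number of probabilities to estimate. That argument uses almost nothing about the causal model. We show that its exponent is nevertheless correct, including the leading constant.

The contributions are as follows.
\begin{itemize}
\item For $\log\ell\ll s\ll\ell$ and $\epsilon\le\epsilon_0<1/4$, the minimax sample size for either PNS bound is $s^{(1+o(1))d}\epsilon^{-2}\log(1/\alpha)$ (Theorem~\ref{thm:pns}). The largest delta-method variance at a point without ties is also $s^{(1+o(1))d}$ (Corollary~\ref{cor:delta}). So no method improves the exponent of the worst-case delta-method sample size.
\item In the same range of $s$ and $\ell$, the formula holds for the ATE bounds with an $s$-valued instrument and no experiment, when $\epsilon\le\epsilon_0<1/6$ (Theorem~\ref{thm:ate}).
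\item For PNS, the formula fails when $s\gg\ell$ or $2^s\ll\ell$ (Theorem~\ref{thm:range}). We also give an explicit example with eight studies that needs more than $6\times10^{13}$ samples.
\end{itemize}

The lower bound uses the ill-conditioned $0/1$ matrices of Alon and V\~u (1997), who built on H\aa stad (1994). Such matrices are known to give $0/1$ polytopes with huge coefficients (Ziegler, 2000), and De Loera and Onn (2006) encoded arbitrary linear systems in the margins of tables. Here the polytope is prescribed by the causal model. Our task is to place about $4\ell$ such matrices in series inside it while wasting almost none of its dimensions.

\section{Preliminaries}

Let $X\in\{0,1\}$ be the treatment, $Y\in\{0,1\}$ the outcome, and $W\in\{1,\dots,\ell\}$ a secondary outcome measured after treatment. Write $O=(Y,W)$, and let $O_x=(Y_x,W_x)$ be its value under $do(X=x)$. Equivalently, $O$ is an outcome with $2\ell$ levels, half of which count as success.

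The $s$ observational studies draw from one population and differ in how treatment is chosen. Thus the study label is an instrument. Let $\sigma_z$ be the treatment that a unit would take in study $z$.

\begin{definition}[Model and sources]
A \emph{model} is any distribution $P$ of the response type $(\sigma,O_0,O_1)$, where $\sigma\in\{0,1\}^s$. There are $s+2$ \emph{sources}. A sample from experimental arm $x$ is a copy of $O_x$. A sample from study $z$ is a copy of $(\sigma_z,O_{\sigma_z})$.
\end{definition}

Let $\theta=GP$ list the cell probabilities of all sources, and let $\Theta$ be the polytope of possible $\theta$. The matrix $G$ has entries in $\{0,1\}$, with $s+2$ ones in each column. The number of free probabilities is
\[
d=2(2\ell-1)+s(4\ell-1),
\]
and $G$ has rank at most $d+1$. A model $P$ is \emph{compatible} with $\theta$ if $GP=\theta$.

\begin{definition}[Sharp bounds]
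Let $\PNS=P(Y_1=1,Y_0=0)$. Its sharp bounds $L(\theta)$ and $U(\theta)$ are its minimum and maximum over compatible models. The sharp bounds on $\ATE=P(Y_1=1)-P(Y_0=1)$ are defined in the same way with the two arms removed, so that $d=s(4\ell-1)$.
\end{definition}

By duality, $U$ is a finite minimum and $L$ a finite maximum of affine functions of $\theta$. They therefore belong to the class in Lemma~1 and Remark~2 of Cheng et al.\ (2026).

\begin{definition}[Minimax sample size]
For $Q\in\{\PNS,\ATE\}$, let $N_Q(\epsilon,\alpha)$ be the least $N$ for which some procedure, using at most $N$ samples in total, estimates $U(\theta)$ within $\epsilon$ with probability at least $1-\alpha$ under every model. The procedure may choose each source after seeing the earlier samples.
\end{definition}

All results and proofs also apply to $L$. Throughout, $0<\alpha\le1/4$ and $0<\epsilon\le1$. Logarithms are natural, and $c$, $C$ and the constants in $O(\cdot)$ are absolute.

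We will describe models through measures on the cube $\{0,1\}^s$. A \emph{level on side $x$} is a pair $e=(x,o)$, and its measure is $\mu_e(\sigma)=P(\sigma,O_x=o)$. Two facts follow from the definitions.
\begin{itemize}
\item[(F1)] Knowing $\theta$ is equivalent to knowing the mass $\sum_\sigma\mu_e(\sigma)$ and the first moment $\sum_\sigma\mu_e(\sigma)\sigma$ of every level.
\item[(F2)] Nonnegative measures $\mu_e$ come from a model if and only if their sums over the two sides are the same probability measure. For sufficiency, make $O_0$ and $O_1$ independent given $\sigma$.
\end{itemize}
A signed measure is \emph{balanced} if its mass and first moment are zero. Unit vectors are written $\mathbf e_i$.

We use the following theorem of Alon and V\~u (1997): \emph{the largest absolute value of an entry of $B^{-1}$, over invertible $n\times n$ matrices $B$ with entries in $\{0,1\}$, is $n^{(1/2+o(1))n}$.}

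\section{Main Results}

We begin with a sufficient sample size. The argument is standard sensitivity analysis for linear programs (Hoffman, 1952; Cook et al., 1986). For a matrix $M$, let $\kappa(M)$ be the supremum of $\|y\|_1/\|My\|_1$ over nonzero $y$ supported on linearly independent columns.

\begin{lemma}[Sensitivity]\label{lem:sens}
\begin{enumerate}
\item[(a)] If $g_1,\dots,g_p$ are linearly independent integer vectors of Euclidean norm at most $H$, then $\sum_i|t_i|\le pH^{p-1}\|\sum_it_ig_i\|_2$ for all real $t_i$.
\item[(b)] For $P,P'\ge0$ there is $P''\ge0$ with $MP''=MP'$ and $\|P''-P\|_1\le\kappa(M)\|MP'-MP\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The squared distance from $g_i$ to the span of the other vectors is a ratio of Gram determinants. The numerator is a positive integer. The denominator is at most $H^{2(p-1)}$ by Hadamard's inequality. Hence $|t_i|\le H^{p-1}\|\sum_jt_jg_j\|_2$.

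(b) Among all $y$ with $My=M(P'-P)$ and each $y_i$ between $0$ and $P'_i-P_i$, take one of least $\ell_1$ norm. Consider the polyhedron of vectors $v$ supported within the support of $y$, with $Mv=My$ and $v_iy_i\ge0$. It is bounded, because subtracting a small multiple of a recession direction would shorten $y$. So $y$ is a convex combination of its vertices, and these are supported on independent columns. Take $P''=P+y$.
\end{proof}

\begin{lemma}[Sufficient sample size]\label{lem:upper}
Suppose that $\Lambda\ge1$ and $|U(\theta)-U(\theta')|\le\Lambda\|\theta-\theta'\|_1$ on $\Theta$. Then
\begin{equation}\label{eq:upper}
N_Q(\epsilon,\alpha)\le Cs^4\ell\,\Lambda^2\epsilon^{-2}\log(1/\alpha).
\end{equation}
For both PNS and ATE, one can take $\Lambda=(d+1)(s+2)^{d/2}$.
\end{lemma}

\begin{proof}
Draw $n$ samples from each source, and let $\hat\theta$ be the empirical frequencies. Report $U$ at a point of $\Theta$ nearest to $\hat\theta$ in $\ell_1$. The error is at most $2\Lambda\|\hat\theta-\theta\|_1$. Hoeffding's inequality and a union bound over sets of cells show that the $\ell_1$ error of one source exceeds $t$ with probability at most $2^{4\ell}e^{-nt^2/2}$. Taking $t=\epsilon/(2(s+2)\Lambda)$ gives \eqref{eq:upper}.

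Lemma~\ref{lem:sens}(a) gives $\kappa(G)\le(d+1)(s+2)^{d/2}$. Both objectives have coefficients in $[-1,1]$, so the last claim follows by applying Lemma~\ref{lem:sens}(b) to an optimal model.
\end{proof}

For lower bounds we use segments $\theta_\lambda=(1-\lambda)\theta_0+\lambda\theta_1$ in $\Theta$. We say that a segment has \emph{information at most $\delta$} if, for every source and every $\lambda\in[0,1]$,
\begin{equation}\label{eq:info}
\sum_{\text{cells }i\text{ of the source}}\frac{(\theta_1(i)-\theta_0(i))^2}{\theta_\lambda(i)}\le\delta,\qquad\text{where }0/0=0.
\end{equation}
The next lemma is Le Cam's two-point argument.

\begin{lemma}\label{lem:twopoint}
Suppose that a segment has information at most $\delta$, and let $\gamma=|U(\theta_1)-U(\theta_0)|$. For every positive integer $J$ with $\gamma/J>2\epsilon$,
\[
N_Q(\epsilon,\alpha)\ge\frac{J^2}{\delta}(1-2\alpha)\log\frac{1-\alpha}{\alpha}.
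\]
In particular, $N_Q(\epsilon,\alpha)\ge\gamma^2\log(1/\alpha)/(64\,\delta\epsilon^2)$ whenever $\gamma>2\epsilon$.
\end{lemma}

\begin{proof}
At some two consecutive points $\theta_{j/J}$, the values of $U$ differ by more than $2\epsilon$. A valid procedure tests these two points with both error probabilities at most $\alpha$. The Kullback--Leibler divergence between its two transcript laws is therefore at least $(1-2\alpha)\log((1-\alpha)/\alpha)$. This divergence is also at most $N\delta/J^2$, by the chain rule and the $\chi^2$ bound \eqref{eq:info}, however the sources are chosen.

For the last claim, the largest admissible $J$ is at least $\gamma/(4\epsilon)$, and $(1-2\alpha)\log((1-\alpha)/\alpha)\ge\frac14\log(1/\alpha)$.
\end{proof}

We now come to the main construction. A tiny change in the data is passed along a chain of levels, and each link multiplies it by a number $\rho$ of size about $s^{s/2}$. Other levels, called meters, keep the change from escaping the chain. To get the right constant, almost all levels on \emph{both} sides must be links. We therefore cut the chain into layers on alternating sides and reuse the meters from layer to layer.

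\begin{lemma}[A hard segment]\label{lem:hard}
Let $m\ge1$ be odd and $T\ge2$ even. Let $-\rho$ be an entry of the inverse of an invertible $(k-1)\times(k-1)$ matrix with entries in $\{0,1\}$, with $|\rho|\ge2$. Assume that
\begin{equation}\label{eq:budget}
m-1+\lceil160\log(2T+6)\rceil+k\le s,\qquad \tfrac12(m+1)(T+3)+2T+2k+5\le2\ell.
\end{equation}
Then there are models $P_\lambda$, $0\le\lambda\le1$, a value $o^*$, and a positive number $w=\frac12+O(1/|\rho|)$ with these properties.
\begin{enumerate}
\item[(a)] The points $\theta_\lambda=GP_\lambda$ form a segment with information at most $4|\rho|^{1-2mT}$.
\item[(b)] Every model compatible with $\theta_\lambda$ satisfies
\[
P(O_1=o^*)=w,\qquad P(O_1=o^*,Y_0=0)=\lambda w,\qquad \PNS=\lambda w+O(1/|\rho|).
\]
\item[(c)] Each $P_\lambda(O_1=o^*,O_0=o)$ is affine in $\lambda$, and some value of $O_1$ has probability zero for all $\lambda$.
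\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: one multiplication.} Let $-\rho=(B^{-1})_{ij}$. The rows of $(B\mid\mathbf e_j)$ are independent and span $\{(u,u^\top B^{-1}\mathbf e_j):u\in\mathbb R^{k-1}\}$. Move coordinates $i$ and $k$ to positions $1$ and $2$. Let $R_1\subset\{0,1\}^k$ consist of the resulting rows and the zero vector. Let $R_2$ be its image under exchanging the first two coordinates. Each set has $k$ affinely independent points, and
\begin{equation}\label{eq:gain}
p\mathbf e_1-q\mathbf e_2\in\operatorname{span}R_1\iff q=\rho p\iff p\mathbf e_2-q\mathbf e_1\in\operatorname{span}R_2.
\end{equation}

\emph{Step 2: vertices.} For each $x\in\{0,1\}$, introduce the \emph{nodes}
\[
(x,0),\dots,(x,T-1),\quad(x,g),\quad(x,r_1),\quad(x,r_2),
\]
and use $(x,T)$ as a second name for $(1-x,0)$. Attach a set $C_\beta\subset\{0,1\}^k$ to each node $\beta$:
\[
C_{(x,t)}=\begin{cases}\{0,\mathbf e_1\},&t\text{ even},\\ \{0,\mathbf e_2\},&t\text{ odd},\end{cases}
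\qquad C_{(x,g)}=\{0,\mathbf e_1\},\qquad C_{(x,r_i)}=R_i.
\]
Give each node a binary address of length $a=\lceil160\log(2T+6)\rceil$ so that
\begin{quote}
$(*)$ for any node and any set of at most four other nodes, some address bit is $1$ at the first node and $0$ at the others.
\end{quote}
This is a superimposed code (Kautz and Singleton, 1964). It exists because uniformly random addresses fail with probability at most $(2T+6)^5(31/32)^a<1$.

For a \emph{layer} $b\in\{1,\dots,m\}$, let $[b,\beta,u]\in\{0,1\}^s$ be the concatenation of the word $1^{b-1}0^{m-b}$, the address of $\beta$, and $u\in\{0,1\}^k$, padded with zeros. The $m$ layer words are affinely independent, and consecutive ones differ in one bit. Define the \emph{block} $D_{b,\beta}=\{[b,\beta,u]:u\in C_\beta\}$.

\emph{Step 3: levels.} We list the levels and give each a support set $S_e$. For layer $b$, put $x=b\bmod2$. Put $\beta_b=(1-x,g)$ if $b<m$, and $\beta_m=(1,T)$. The \emph{active} levels of layer $b$ all lie on side $x$. They are:
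\begin{itemize}
\item \emph{stage} $t$, for $1\le t\le T$, with support $D_{b,(x,t-1)}\cup D_{b,(x,t)}\cup D_{b,(x,r_i)}$, where $i=1$ for odd $t$ and $i=2$ for even $t$;
\item a \emph{sink}, with support $D_{b,(x,r_1)}\cup D_{b,(x,r_2)}\cup D_{b,(x,g)}\cup D_{b,\beta_b}$;
\item if $b\ge2$, two \emph{wires}, with supports $D_{b-1,\beta}\cup D_{b,\beta}$. The signal wire has $\beta=(x,0)$ and the return wire has $\beta=(x,g)$.
\end{itemize}
For each $x$, each of the $T+3$ nodes $\beta$ listed for $x$ in Step 2, and each $u\in C_\beta$, add a \emph{meter} on side $1-x$ with support $\{[b,\beta,u]:b\equiv x\bmod 2\}$, unless this set is empty. Also add two \emph{final meters} on side $0$, one for each vertex of $D_{m,(1,T)}$.

Let $V$ be the union of all supports. For $b<m$, call the vertices of $D_{b,(x,T)}\cup D_{b,\beta_b}$ \emph{junctions}. A junction lies in exactly one active support on each side, and in no meter support. Every other vertex of $V$ lies in active supports on one side only, and in exactly one meter support, which is on the other side.

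Each side has at most $\frac12(m+1)(T+3)$ active levels and $2T+2k+4$ meters. By \eqref{eq:budget}, the levels on each side can be given distinct values of $O$, with one value left over. Since $k+4\le\ell$, we may also prescribe $Y$ on any $k+4$ levels of each side. We do this in Step 6.

\emph{Step 4: flows.} For a two-point block, let $\pi_{b,\beta}$ be the signed measure with weight $-1$ at $[b,\beta,0]$ and $+1$ at the other point. By $(*)$, a balanced measure on the support of a stage has mass zero on each of its three blocks. By \eqref{eq:gain}, it is then a multiple of
\[
c_{b,t}=\pi_{b,(x,t-1)}-\rho\,\pi_{b,(x,t)}+\xi_{b,t},
\]
where $\xi_{b,t}$ is the unique measure on $D_{b,(x,r_i)}$ that makes the sum balanced. All $c_{b,t}$ have the same $\ell_1$ norm. The support of a wire is a two-dimensional face of the cube, and its balanced measures are the multiples of $\pi_{b-1,\beta}-\pi_{b,\beta}$.

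Put $\tau_b=(-\rho^T)^{b-1}$. Give stage $t$ of layer $b$ the \emph{flow} $f_e=\tau_b\rho^{t-1}c_{b,t}$. The stage flows of layer $b$ telescope to
\begin{equation}\label{eq:tele}
\tau_b\pi_{b,(x,0)}+\tau_{b+1}\pi_{b,(x,T)}+\xi_b,
\end{equation}
where $\xi_b$ is supported on $D_{b,(x,r_1)}\cup D_{b,(x,r_2)}$. Give the other active levels these flows:
\begin{align*}
\text{sink:}&\quad-\tau_b\pi_{b,(x,g)}-\tau_{b+1}\pi_{b,\beta_b}-\xi_b,\\
\text{signal wire:}&\quad\tau_b\bigl(\pi_{b-1,(x,0)}-\pi_{b,(x,0)}\bigr),\\
\text{return wire:}&\quad-\tau_b\bigl(\pi_{b-1,(x,g)}-\pi_{b,(x,g)}\bigr).
\end{align*}
All flows are balanced. For the sink, this holds because \eqref{eq:tele} is balanced and the measures $\pi$ in the two expressions have the same first moment.

The formulas show that the two flows at each junction are equal. At every other vertex the flows sum to zero, except on the four vertices of
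\[
I=D_{1,(1,0)}\cup D_{1,(1,g)}.
\]
Each vertex of $I$ lies in a single active support, whose flow there is $\pm1$.

\emph{Step 5: models.} Let $e^*=(1,o^*)$ be stage $T$ of layer $m$. Put $A=\|f_{e^*}\|_1/2\ge|\rho|^{mT}$ and $h=A/|\rho|$. Give each active level the measure $\lambda f_e^++(1-\lambda)f_e^-$, where $f_e^\pm$ are the positive and negative parts. At each vertex of $I$, add mass $h$ to the active level that contains it. Give each meter, at each vertex of its support, the total active mass there.

The two sides now have equal sums at every vertex. Their total mass $Z$ does not depend on $\lambda$, because the flows have mass zero and the four values on $I$ sum to zero. Divide by $Z$, and let $P_\lambda$ be the model given by (F2).

The norms of the stage flows grow geometrically with ratio $|\rho|$ and end at $2A$. A sink flow has the same norm as \eqref{eq:tele}, and a wire flow has norm $4|\tau_b|$. So, before normalization, $e^*$ has mass $A$ and the last sink has mass $A+O(A/|\rho|)$. All other active levels together have mass $O(A/|\rho|)$. So do the meters on side $1$, since they only copy active mass from side $0$. Thus $w=A/Z=\frac12+O(1/|\rho|)$, and the levels on side $1$ other than $e^*$ and the last sink have total probability $O(1/|\rho|)$.

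The mass and first moment of an active level do not depend on $\lambda$. The meter measures depend on $\lambda$ only on $I$, whose vertices belong to four different meters. Hence at most four cells of any source differ between $\theta_0$ and $\theta_1$. Each of them changes by $1/Z$ and has probability at least $h/Z$ along the whole segment. The information is at most $4/(hZ)\le4|\rho|/A^2$, which proves (a).

\emph{Step 6: what the data force.} Let $(\mu_e)$ be the level measures of $P_\lambda$, and let $(\mu'_e)$ be those of any model compatible with $\theta_\lambda$. Let $F_e$ be the smallest face of the cube containing $S_e$. By (F1), $\mu'_e$ is supported on $F_e$: a coordinate that is always $0$, or always $1$, is recognized from the mass and first moment.

We claim that $F_e\cap F_{e'}\subset V$ whenever $e$ and $e'$ lie on opposite sides. The face of a wire or final meter is its support, so only three cases remain.
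\begin{itemize}
\item Each level is a stage or a sink. They lie in different layers, so their faces are disjoint.
\item Both levels are meters. They have different addresses, so their faces are disjoint.
\item One is the meter of $(\beta,u)$, and the other is a stage or sink of layer $b$. The faces can meet only at $[b,\beta,u]$, which is in the support of the meter.
\end{itemize}
A vertex of positive probability lies in a face on each side. So $\mu'_e$ is supported on $F_e\cap V$. For an active level, this set is $S_e$, by $(*)$. For a meter, its points differ only in the layer word and are affinely independent. Therefore $\mu'_e=\mu_e$ for every meter.

For an active level, $\Delta_e=\mu'_e-\mu_e$ is balanced and supported on $S_e$. The sums of the $\Delta_e$ over the two sides agree at every vertex. Now list the stages of layer $1$, then the signal wire and the stages of layer $2$, and so on up to $e^*$. The input block of a stage is $D_{b,(x,t-1)}$, and that of a signal wire is $D_{b-1,(x,0)}$. The input block of a listed level meets no other active support except that of its predecessor, if it has one. By Step 4, a balanced measure on a listed level vanishes if it vanishes on the input block. Induction along the list gives $\mu'_{e^*}=\mu_{e^*}$.

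Finally, prescribe $Y=1$ for $e^*$ and $Y=0$ for the last sink. The $k+4$ vertices $v$ of $S_{e^*}$ have distinct meters. Prescribe $Y=0$ for the meter of $v$ if $f_{e^*}(v)>0$, and $Y=1$ otherwise. In every compatible model, that meter is the only level on side $0$ with mass at $v$. Hence
\[
P(O_1=o^*,Y_0=0)=\mu_{e^*}\{f_{e^*}>0\}=\lambda w.
\]
The last sink contributes nothing to PNS, and the other levels on side $1$ contribute $O(1/|\rho|)$. This proves (b). Part (c) follows because $\mu_{e^*}$ is affine in $\lambda$, $O_0$ is a fixed function of $\sigma$ on $S_{e^*}$, and one value was left over in Step 3.
\end{proof}

The two bounds now match in the exponent.

\begin{theorem}\label{thm:pns}
Fix $\epsilon_0<1/4$. Let $s,\ell\to\infty$ with $s/\log\ell\to\infty$ and $s/\ell\to0$. Then, uniformly over $0<\epsilon\le\epsilon_0$ and $0<\alpha\le1/4$,
\[
N_{\PNS}(\epsilon,\alpha)=s^{(1+o(1))d}\,\frac{\log(1/\alpha)}{\epsilon^2}.
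\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:upper} gives the upper bound. For the lower bound, let $m$ be the largest odd integer not exceeding $\sqrt s$. Let $T$ be the largest even integer with $\frac12(m+1)(T+3)+2T+2s+5\le2\ell$. Put $k=s-(m-1)-\lceil160\log(2T+6)\rceil$. Then \eqref{eq:budget} holds, and
\[
k=(1-o(1))s,\qquad mT=(4-o(1))\ell.
\]
By the Alon--V\~u theorem, we may take $|\rho|=s^{(1/2-o(1))s}$. The segment of Lemma~\ref{lem:hard} then has information at most $s^{-(4-o(1))\ell s}=s^{-(1-o(1))d}$. Both $L$ and $U$ change along it by $1/2+o(1)$, which eventually exceeds $2\epsilon_0$. Apply Lemma~\ref{lem:twopoint}.
\end{proof}

\begin{remark}
The threshold $1/4$ is exact. Write $p_x=P(Y_x=1)$. Both bounds lie in the interval $[\max(0,p_1-p_0),\min(p_1,1-p_0)]$, whose length is at most $1/2$. For $\epsilon>1/4$, estimating its midpoint takes $O((\epsilon-1/4)^{-2}\log(1/\alpha))$ samples, for all $s$ and $\ell$.
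\end{remark}

We next compare this with the delta method. The polytope $\Theta$ has dimension $d$. To see this, suppose that a sum of functions, one for each source, is constant over response types. Flipping $\sigma_z$ shows that the function for study $z$ is constant, and then so are those for the arms.

Call an interior point $\theta$ \emph{regular} if $U$ is affine near it, with coefficient $g(i)$ on cell $i$. With $n$ samples per source, the delta method gives $\sqrt n\,(U(\hat\theta)-U(\theta))\Rightarrow N(0,\mathcal V(\theta))$, where $\mathcal V(\theta)$ is the sum over sources of the variance of $g$.

\begin{corollary}\label{cor:delta}
For PNS, in the range of Theorem~\ref{thm:pns}, the supremum of $\mathcal V(\theta)$ over regular points is $s^{(1+o(1))d}$.
\end{corollary}

\begin{proof}
Moving mass between two cells of a source shows that their coefficients differ by at most $2\Lambda$. So $\mathcal V\le(s+2)\Lambda^2$, with $\Lambda$ as in Lemma~\ref{lem:upper}.

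Conversely, take the segment used in Theorem~\ref{thm:pns}, with information at most $\delta$. Put $\theta'_\lambda=(1-\eta)\theta_\lambda+\eta\theta^\circ$, where $\eta>0$ is small and $\theta^\circ$ is a generic interior point. The new segment still has information at most $\delta$, and all but finitely many of its points are regular. By continuity, $U$ rises along it by at least $1/4$. So $g^\top(\theta'_1-\theta'_0)\ge1/4$ at some regular point. Centering $g$ within each source and applying Cauchy--Schwarz gives $1/16\le(s+2)\delta\,\mathcal V$ there.
\end{proof}

The same cost arises for a quantity that involves no joint counterfactual event.

\begin{theorem}\label{thm:ate}
Fix $\epsilon_0<1/6$. In the range of $s$ and $\ell$ of Theorem~\ref{thm:pns}, uniformly over $0<\epsilon\le\epsilon_0$ and $0<\alpha\le1/4$,
\[
N_{\ATE}(\epsilon,\alpha)=s^{(1+o(1))d}\,\frac{\log(1/\alpha)}{\epsilon^2}.
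\]
The lower bound holds even over models in which the ATE is point identified.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:upper} again gives the upper bound. Take the models $P_\lambda$ of Theorem~\ref{thm:pns} for $s-3$ studies, and let $o^\dagger$ be an unused value of $O_1$. Add a group of new units of mass $w$, and divide all masses by $1+w$. The new units have $O_1=o^\dagger$, their $O_0$ has law $P_{1-\lambda}(O_0\in\cdot\mid O_1=o^*)$, and they are treated in all $s-3$ studies. Add three more studies:
\begin{enumerate}
\item[(i)] everyone is treated;
\item[(ii)] exactly the new units are treated;
\item[(iii)] exactly the units with $O_1\in\{o^*,o^\dagger\}$ are untreated.
\end{enumerate}
By Lemma~\ref{lem:hard}(c), the untreated cells of study (iii) do not depend on $\lambda$. Every cell that does depend on $\lambda$ is a cell of $\theta_\lambda$ divided by $1+w$. So we have a segment with the same bound on its information.

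Consider any model compatible with these data. Study (i) gives the law of $O_1$. If the treated cell of a value $o$ in some study has probability $P(O_1=o)$, then all units with $O_1=o$ are treated there. If that cell has probability zero, none are. This forces the rules (ii) and (iii), and forces the units with $O_1=o^\dagger$ to be treated in the first $s-3$ studies.

Conditioning on $O_1\ne o^\dagger$ therefore gives a model compatible with $\theta_\lambda$, with studies (i) and (ii) as the arms. By Lemma~\ref{lem:hard}(b), $P(O_1=o^*,Y_0=0)=\lambda w/(1+w)$. Study (iii) shows that $P(O_1\in\{o^*,o^\dagger\},Y_0=0)=w/(1+w)$. Subtracting, and adding the old units from study (ii), gives
\[
P(Y_0=0)=\frac{P_\lambda(Y_0=0)+(1-\lambda)w}{1+w}.
\]
So the ATE is point identified. By \eqref{eq:info} and Cauchy--Schwarz, the laws of $Y_0$ and $Y_1$ under $P_\lambda$ vary by $o(1)$. Hence the ATE changes along the segment by $w/(1+w)+o(1)=1/3+o(1)$. Apply Lemma~\ref{lem:twopoint}.
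\end{proof}

Finally, a restriction on $s$ is needed in each direction.

\begin{theorem}\label{thm:range}
Let $K=\min(s,\ell)$ and $D=\min(2^s,\ell)$. For all $s$ and $\ell$,
\[
N_{\PNS}(\epsilon,\alpha)\le s^4\ell\,e^{CDK\log(K+1)}\,\epsilon^{-2}\log(1/\alpha).
\]
If $\ell\ge C$, $s\ge C\log\ell$ and $\epsilon\le1/5$, then
\[
N_{\PNS}(\epsilon,\alpha)\ge e^{cDK\log(K+1)}\,\epsilon^{-2}\log(1/\alpha).
\]
In particular, if $s,\ell\to\infty$ with $s/\ell\to\infty$ or $2^s/\ell\to0$, then $N_{\PNS}(\epsilon,\alpha)\le s^{o(d)}\epsilon^{-2}\log(1/\alpha)$.
\end{theorem}

\begin{proof}
For the upper bound, use \eqref{eq:upper}. Take $\Lambda$ from Appendix~A.1 if $\ell\le s$, from Lemma~\ref{lem:upper} if $s<\ell\le2^s$, and from Appendix~A.2 if $\ell>2^s$.

For the lower bound, take $m=1$, $T=2\lfloor\ell/8\rfloor$ and $k=\lfloor K/2\rfloor$ in Lemma~\ref{lem:hard}. When $C$ is large, \eqref{eq:budget} holds and the Alon--V\~u theorem gives $\log|\rho|\ge cK\log K$. Both bounds then change along the segment by more than $2/5$. Apply Lemma~\ref{lem:twopoint}.
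\end{proof}

\section{Numerical Example}

The proof of Theorem~\ref{thm:pns} needs large $s$. Here we give a smaller chain with exact constants, for $s=8$ studies and eight binary secondary outcomes, so that $\ell=256$. We use the target $\epsilon=\alpha=0.05$ of Cheng et al.\ (2026). The numbers are calculated and not simulated.

\subsection{A chain of squares}

A \emph{square} is a two-dimensional face $F$ of the cube. Its balanced measures are the multiples of $\chi_F(\sigma)=(-1)^{|\sigma|}1_F(\sigma)$. Write $\sigma=(u,p)$ with $u\in\{0,1\}^3$, and let $p_1,\dots,p_{32}$ be a Hamiltonian path in $\{0,1\}^5$. At step $t$, name the coordinates of $u$ by $(i,j,k)=(t,t+1,t+2)\bmod3$. Let $\mathcal F$ consist of the following $189$ squares:
\begin{itemize}
\item for each $t$, the two squares at $p_t$ with free coordinates $u_i,u_j$;
\item for $t\ge2$, the four squares $E\times\{p_{t-1},p_t\}$, where $E$ is an edge in direction $i$ or $j$ whose two fixed coordinates are equal;
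\item one square at $p_1$ with free coordinates $u_i,u_k$.
\end{itemize}

Suppose that a function $\phi$ is orthogonal to $\chi_F$ for all $F\in\mathcal F$. The first group of squares gives
\[
\phi(u,p_t)=(\text{affine in }u)+a_tu_ju_k+b_tu_iu_k.
\]
In the same coordinates, the quadratic part at $p_{t-1}$ is $a_{t-1}u_iu_j+b_{t-1}u_ju_k$. The second group then gives $b_t=a_{t-1}$ and $a_t=a_{t-1}+b_{t-1}$. The last square gives $b_1=0$. So $a_{32}=\Phi a_1$, where $\Phi=2178309$ is the $32$nd Fibonacci number. Conversely, this recursion with $a_1=1$ and zero affine parts defines such a function $\phi$.

Let $F_1$ and $F_{32}$ be squares at $p_1$ and $p_{32}$ whose free coordinates are $u_j,u_k$ at the respective step. We have shown that $\chi_{F_{32}}\pm\Phi\chi_{F_1}$ lies in the span of $\{\chi_F:F\in\mathcal F\}$ for one choice of sign, and that $\chi_{F_1}$ does not. Hence
\begin{equation}\label{eq:squares}
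\chi_{F_{32}}=\sum_{F\in\mathcal B}t_F\chi_F,\qquad|t_{F_1}|=\Phi,
\end{equation}
for a family $\mathcal B$ of at most $190$ squares with linearly independent $\chi_F$ and nonzero $t_F$.

\subsection{The required sample size}

Put $A=2\sum|t_F|\ge2\Phi$. On side $1$, give each vertex its own level, with $Y=1$ exactly when $|\sigma|$ is even. On side $0$, give each $F\in\mathcal B$ a level with measure $\lambda(t_F\chi_F)^++(1-\lambda)(t_F\chi_F)^-$, and with $Y=0$ exactly when $t_F>0$. Add four levels on side $0$, each a point mass $A$ at one vertex of $F_{32}$, with $Y=1$. Let side $1$ have the same total at each vertex, and divide by $5A$. As in Step 5 above, the information is at most $4/(5A^2)$.

In a compatible model, each level on side $0$ stays on its square or point, and side $1$ determines the law of $\sigma$. Since the $\chi_F$ are independent, all level measures are determined. As $Y_1$ is a function of $\sigma$, PNS is point identified. Summing \eqref{eq:squares} over the even vertices gives $\sum t_F=1$, so
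\[
L(\theta_\lambda)=U(\theta_\lambda)=\frac{2\lambda\sum_Ft_F^+}{5A}=\lambda\,\frac{A/2+1}{5A}.
\]
This changes by more than $0.1$ along the segment. Lemma~\ref{lem:twopoint} with $J=1$ gives
\[
N_{\PNS}(0.05,0.05)\ge5\Phi^2\times0.9\log19>6\times10^{13}.
\]
For one study and no secondary outcome, Cheng et al.\ (2026) recommend $3842$ samples in total.

\section{Discussion}

These results do not contradict the binary calculation of Cheng et al.\ (2026) or their limit theorems. They determine what those theorems cost in a larger member of the same class. By Corollary~\ref{cor:delta}, the cost already appears where the optimizer is unique. By Theorem~\ref{thm:pns}, bias correction, smoothing and adaptive allocation cannot change its exponent. The vector $\theta$ itself can be learned from polynomially many samples, so the difficulty lies in insisting on the sharp bound.

Both kinds of extra data are needed. If either $s$ or $\ell$ is fixed, Theorem~\ref{thm:range} gives a sample size polynomial in the other. The results also concern the worst case. Our hard populations are highly structured, and typical populations may be far easier. Valid but wider bounds are always available by ignoring $W$.

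We have not found the leading constant when $s$ is comparable to $\ell$ or to $\log\ell$, or outside that range. We also leave open the order of the exponent when $s<C\log\ell$, and the case of multi-valued treatments.

\section{Conclusion}

We studied sharp PNS and ATE bounds with $s$ observational studies and an $\ell$-valued secondary outcome. For $\log\ell\ll s\ll\ell$, at a fixed confidence of at least $3/4$ and a fixed margin below $1/4$ (PNS) or $1/6$ (ATE), the minimax sample size is $s^{(1+o(1))d}$. In this range, each probability that enters the bound multiplies the worst-case sample size by about $s$. A general sample size rule of practical magnitude must therefore restrict the population or give up sharpness.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Alon, N. and V\~u, V. H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{J. Combin. Theory Ser. A}, 79:133--160.
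\item Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. \emph{J. Amer. Statist. Assoc.}, 92:1171--1176.
\item Boushehrian, A., Badri, M. R., Akbari, S., and Kiyavash, N. (2026). Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802.
\item Cheng, T., Mao, R., Pearl, J., and Li, A. (2026). General sample size analysis for probabilities of causation: a delta method approach. arXiv:2602.17070.
\item Cook, W., Gerards, A. M. H., Schrijver, A., and Tardos, \'E. (1986). Sensitivity theorems in integer linear programming. \emph{Math. Programming}, 34:251--264.
\item De Loera, J. A. and Onn, S. (2006). All linear and integer programs are slim 3-way transportation programs. \emph{SIAM J. Optim.}, 17:806--821.
\item H\aa stad, J. (1994). On the size of weights for threshold gates. \emph{SIAM J. Discrete Math.}, 7:484--492.
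\item Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49:263--265.
\item Kautz, W. H. and Singleton, R. C. (1964). Nonrandom binary superimposed codes. \emph{IEEE Trans. Inform. Theory}, 10:363--377.
\item Li, A., Mao, R., and Pearl, J. (2022). Probabilities of causation: adequate size of experimental and observational samples. arXiv:2210.05027.
\item Pearl, J. (1999). Probabilities of causation: three counterfactual interpretations and their identification. \emph{Synthese}, 121:93--149.
\item Schulman, L. J. and Srivastava, P. (2016). Stability of causal inference. In \emph{Proceedings of UAI}.
\item Song, Y., Guo, F. R., Chan, K. C. G., and Richardson, T. S. (2024). The categorical instrumental variable model: characterization, partial identification, and statistical inference. arXiv:2405.09510.
\item Tian, J. and Pearl, J. (2000). Probabilities of causation: bounds and identification. \emph{Ann. Math. Artif. Intell.}, 28:287--313.
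\item Ziegler, G. M. (2000). Lectures on 0/1-polytopes. In \emph{Polytopes: Combinatorics and Computation}. Birkh\"auser.
\end{list}

\appendix
\section{Appendix}

\subsection{A Lipschitz constant independent of $s$}

Regard each arm as a study with constant treatment, and let $p_z$ be the law of $(X,O)$ in source $z$. By Theorem~1 of Song et al.\ (2024), a law $\nu$ of $(O_0,O_1)$ extends to a compatible model if and only if
\[
\nu(E_0\times E_1)\le p_z(X=0,O\in E_0)+p_z(X=1,O\in E_1)
\]
for all sources $z$ and all sets $E_0,E_1$. Thus $U(\theta)=\max\{v^\top\nu:M\nu\le b(\theta)\}$ in $q=4\ell^2$ variables. Here $v$ and $M$ have entries in $\{0,\pm1\}$, and $\|b(\theta)-b(\theta')\|_\infty\le\|\theta-\theta'\|_1$.

Take a basic optimal dual solution $y\ge0$ at $\theta$. It satisfies $M^\top y=v$ and is supported on independent rows, so $\|y\|_1\le q^{1+q/2}$ by Lemma~\ref{lem:sens}(a). Weak duality gives $U(\theta')\le U(\theta)+\|y\|_1\|\theta-\theta'\|_1$. We may therefore take $\log\Lambda=O(\ell^2\log(\ell+1))$.

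\subsection{A Lipschitz constant independent of $\ell$}

Given the level measures, $O_0$ and $O_1$ can be coupled freely at each $\sigma$. So $U$ is the maximum of the first function below, and $L$ is the minimum of the second, over compatible families $(\mu_e)$:
\[
\sum_\sigma\min\{P(\sigma,Y_1=1),P(\sigma,Y_0=0)\},\qquad\sum_\sigma\bigl(P(\sigma,Y_1=1)-P(\sigma,Y_0=1)\bigr)^+.
\]
Both functions are $1$-Lipschitz in $(\mu_e)$. Let $\Gamma$ be the matrix with columns $(1,\sigma)$. Let $M$ send $(\mu_e)$ to the vectors $\Gamma\mu_e$ together with $\sum_e\pm\mu_e$, where the sign is set by the side. By (F1), (F2) and Lemma~\ref{lem:sens}(b), any upper bound on $(s+1)\kappa(M)$ is a Lipschitz constant.

Put $H=(s+2)^{(s+3)/2}$, and let $y=(y_e)$ be supported on independent columns of $M$. For each $e$, choose a maximal affinely independent subset $I_e$ of the support of $y_e$. Let $y'_e$ be supported on $I_e$ with $\Gamma y'_e=\Gamma y_e$. Lemma~\ref{lem:sens}(a) gives $\|y'_e\|_1\le H\|\Gamma y_e\|_1$.

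For every other vertex $\sigma$ in the support of $y_e$, Cramer's rule and Hadamard's inequality give a balanced integer vector $c_{e,\sigma}$ on $I_e\cup\{\sigma\}$ that is nonzero at $\sigma$ and has $\|c_{e,\sigma}\|_1\le H$. Write $y_e-y'_e=\sum_\sigma t_{e,\sigma}c_{e,\sigma}$.

Taken over all $e$ and $\sigma$, the vectors $c_{e,\sigma}\in\mathbb Z^{2^s}$ are linearly independent. Indeed, a dependence would give a nonzero kernel vector of $M$ within the support of $y$. So there are at most $2^s$ of them. Also,
\[
\Bigl\|\sum_{e,\sigma}\pm t_{e,\sigma}c_{e,\sigma}\Bigr\|_1\le\Bigl\|\sum_e\pm y_e\Bigr\|_1+\sum_e\|y'_e\|_1\le H\|My\|_1.
\]
Lemma~\ref{lem:sens}(a) now gives $\sum|t_{e,\sigma}|\le2^sH^{2^s}\|My\|_1$. Hence $\kappa(M)\le H+2^sH^{2^s+1}$, and we may take $\log\Lambda=O(2^ss\log(s+1))$.

\end{document}
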